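# Time and Memory for Least Squares Jump Detection

Claude

*Autonomous unpublished manuscript*

Qiu and Yandell (1997) locate jumps in a regression surface by comparing each local least squares plane with two others lying along its gradient. Their cost is $O(Nk)$ for $N$ observations and window width $k$. We ask how far any program can lower it, given read-only data, write-only output, and $S$ words of memory of at least $10\log_2N$ bits each. Cost is the worst-case number of data reads. For square windows and $S\ge\sqrt{k\log k}$, the optimal cost of evaluating their criterion exactly has order $N(1+k/S)^2$, although the planes alone cost $N(1+k/S)$. With bounded memory its order lies between $Nk^{4/3}(\log k)^{-2/3}$ and $Nk^{3/2}$. For smooth, positively curved windows in $d$ dimensions, the planes alone cost $N(1+k^{d-1}/S^{1-1/d})$. We also give lower bounds for reporting only the threshold decisions and, with curved windows, for approximating the planes under normal noise.

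**Key Words:** Elliptical window; Jump detection criterion; Least squares plane; Lower bound; Time-space tradeoff; Updating.

## 1. INTRODUCTION

Many edge detectors evaluate a local statistic at every pixel, so their usefulness on large images depends on how much work neighboring pixels can share. Qiu and Yandell (1997) fit a least squares (LS) plane in every $k\times k$ window and compare its gradient with those of two windows to which that gradient points. Their Hausdorff error bound on an $n\times n$ grid is within a logarithm of the limit set by the grid (Korostelev and Tsybakov 1993; see Henneuse 2024 for recent results). Their other main claim is that updating gives a cost of $O(Nk)$. They add that ellipses could replace the squares. This article determines how much that cost can be improved.

Updating has a long history. Fan and Marron (1994) and Seifert, Brockmann, Engel, and Gasser (1994) studied it for curves. McDonnell (1981) obtained all square window sums in $O(N)$ operations by storing partial sums, and Nehab, Maximo, Lima, and Hoppe (2011) reduced the memory traffic of related filters by working in blocks. Langrené and Warin (2019) treated multivariate local regression. Their method requires rectangular windows and, as they point out, excludes spherical kernels. These results are all upper bounds.

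Lower bounds for programs with limited memory rest on the method of Borodin and Cook (1982). Yesha (1984) and Abrahamson (1991) applied it to matrices that keep a large rank when many columns are deleted; Beame, Kornerup, and Whitmeyer (2024) give a recent account and a quantum extension. Since adjacent windows differ in only $O(k)$ observations, those theorems as stated cannot yield more than $Nk/S$ for planar fits. Beame, Clifford, and Machmouchi (2013) proved tradeoffs for frequency moments and order statistics in one-dimensional sliding windows. We know of no published tradeoff for a detector steered by its own gradient, or for curved windows.

We show that each of these features has a polynomial price. Steering squares the cost per pixel when $S\ge\sqrt{k\log k}$. The proof constructs an image whose gradients point along prescribed permutations, so that few of the required comparisons can be made together. Rounding the window raises the memory needed for $O(N)$ reads from $k$ to $k^2$ words. Here the proof bounds the singular values of an arbitrary family of curved windows after arbitrary observations have been removed.

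Section 2 treats the criterion, and Section 3 treats the planes. Section 4 lists what remains open. The lower bounds are proved in the Appendix.

## 2. THE COST OF THE JUMP DETECTION CRITERION

Let $z_x$, $x\in\{1,\ldots,n\}^2$, be the observations, and let $N=n^2$. Take $k=2\ell+1\ge3$, $n\ge10k$, and $W=\{-\ell,\ldots,\ell\}^2$. The gradient of the LS plane on $x+W$ is a fixed positive multiple of

$$M(x)=\sum_{p\in W}p\,z_{x+p}.\tag{2.1}$$

Let $\Delta(x)$ be the lattice point nearest to $kM(x)/\|M(x)\|_\infty$. Ties are rounded toward zero, and $\Delta(x)=(k,0)$ if $M(x)=0$. Apart from the same multiple, the criterion of Qiu and Yandell is

$$\delta(x)=\min_{\pm}\|M(x)-M(x\pm\Delta(x))\|.\tag{2.2}$$

It is required at all centers $x$ with coordinates between $(3k+1)/2$ and $n-(3k-1)/2$. A center is flagged when $\delta(x)$ exceeds a threshold $b$.

Observations are integers of absolute value at most $2^w$, where $w\ge10\log_2N$. A *program with memory $S$* has at most $2^{wS}$ states. At each step its state and the time determine an observation to read. These and the value read determine the next state and any reports to be issued. Each center is reported once, in any order, and reports cannot be read back. Random bits are free. On every image, all reports must be correct with probability at least $2/3$. The *cost* $T$ is the largest number of reads.

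Arithmetic is free in this model, so a lower bound on $T$ is also one on running time. We assume that $S$ exceeds a suitable constant. The letters $c,C$ denote positive constants that do not depend on $n,k,w,S$ and may change from line to line.

**Theorem 1.** *Let $T_\delta$ be the least cost of reporting all the integers $\delta(x)^2$ with memory $S$. If $S\ge\sqrt{k\log k}$, then*

$$cN(1+k/S)^2\le T_\delta\le CN(1+k/S)^2.\tag{2.3}$$

*The upper bound holds for every $S$, and is attained deterministically with the same order of arithmetic operations. Moreover,*

$$T_\delta\ge\frac{cNk^{4/3}}{(S\log k)^{2/3}}\quad\text{if }S\le\sqrt{k\log k},\qquad T_\delta\le\frac{CNk^{3/2}}{S}\quad\text{if }S\le\sqrt k.\tag{2.4}$$

**Remark 1.** Cost $O(N)$ is possible exactly when $S$ is at least of order $k$. The original cost $O(Nk)$ is possible with $\sqrt k$ words and impossible with $o(\sqrt k/\log k)$ words. By the last bound in (2.4), the lower bound in (2.3) is false for $S=o(\sqrt k)$, so its range is sharp up to the factor $\sqrt{\log k}$.

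### 2.1 THE ALGORITHMS

Put $z=0$ outside the image. The vector $M(x)$ is obtained in $O(1)$ operations from $Y(x)=\sum_{y\in x+W}(1,y)z_y$, which occupies $O(1)$ words. Suppose $Y$ is stored on a vertical run of $O(k)$ consecutive centers. Moving the run one step to the right takes $O(k)$ operations, by running sums along the entering and leaving columns. Choose $s\le k$ of order $\min(S,k)$, small enough for the following to fit in memory.

1. Divide the displacements $(k,j)$, $|j|\le k$, into $O(k/s)$ groups of at most $s$ consecutive ones. Divide the image into bands of $s$ rows.
2. For each band and group, move three runs together across the image, starting outside it. One run spans the band. The other two, of length $2s$, contain its possible neighbors for this group.
3. Report $\delta(x)^2$ when $\Delta(x)$ or $-\Delta(x)$ is in the group.
4. Handle the remaining displacements by exchanging the coordinates.

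There are $O(nk/s^2)$ sweeps, each costing $O(nk)$. This proves the upper bound in (2.3).

For $S\le\sqrt k$ we use the following fact, which holds for convex windows of width $k$ in $d$ dimensions.

**(U)** *If $Y$ is known at one center, then $O(k^{d-1}h)$ reads give $Y$ at any $cS$ centers within distance $h$ of it, for $1\le h\le Ck$.*

Indeed, read once each observation within distance $h$ of the boundary of the known window, and correct all the sums that it affects.

Now take $h=\lceil\sqrt k\rceil$ and use groups of $h$ displacements. For each group, fix a member $\Delta_0$ and visit the $h\times h$ blocks of centers, passing always to an adjacent block. Maintain $Y$ at the block's corner $x_0$ and at $x_0\pm\Delta_0$. Scanning a block with runs of length $s$ costs $O(kh^2/s)$. Centers with $\pm\Delta(x)$ in the group enter a buffer. When the buffer holds $s$ centers, or the block ends, their neighbors are evaluated by (U) with $O(kh)$ reads. The total is of order

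$$\frac kh\cdot\frac N{h^2}\cdot\frac{kh^2}s+\frac Ns\,kh\le\frac{CNk^{3/2}}S.$$

### 2.2 REPORTING ONLY THE DECISIONS

A user may need only the flags and not the values of $\delta$. In the worst case this saves little.

**Theorem 2.** *For each $k$ there is a threshold $b>0$ such that every program with memory $S$ that reports, at each center, whether or not $\delta(x)>b$ has*

$$T\ge cN\left[1+\min\left\{\frac{k^2}{(wS)^2},\frac k{\log k}\right\}\right].$$

**Remark 2.** For $w=O(\log N)$ and $S\ge\sqrt k$, the first algorithm is thus within a factor $O(\log^2N)$ of optimal for these decisions. The threshold of Qiu and Yandell is proportional to the noise level supplied to it, so it can take any positive value.

## 3. THE COST OF THE PLANES

### 3.1 SQUARE AND ROUND WINDOWS

Let the grid be $\{1,\ldots,n\}^d$, with $d\ge2$ and $N=n^d$. A *round window* is $W=kK\cap\mathbb Z^d$, where $K=-K\subset[-1/2,1/2]^d$ is a fixed convex body whose boundary is $C^\infty$ and has positive Gaussian curvature. Ellipsoids are examples. Constants may now depend on $K$, and $k$ is assumed to exceed such a constant. By symmetry, the LS gradient is a fixed invertible linear function of (2.1).

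**Theorem 3.** *The least cost of reporting $M(x)$ for all $x\in\{\ell+1,\ldots,n-\ell\}^d$ with memory $S$ is, up to constant factors,*

*(a) $N(1+k/S)$ for the square window in the plane;*

*(b) $N(1+k^{d-1}/S^{1-1/d})$ for a round window.*

The upper bound in (a) comes from sweeping a single run. For (b), apply (U) to successive cubes of centers with side of order $\min(S^{1/d},k)$. Part (a) is elementary and is included for comparison.

**Remark 3.** In the plane, both shapes cost $Nk$ with bounded memory, so the updating of Qiu and Yandell is then optimal for the fits. With $k$ words, squares cost $N$ and ellipses cost $N\sqrt k$.

### 3.2 APPROXIMATE FITS

Binning, or replacing an ellipse by a polygon, gives approximate planes. The next result limits all such devices, on data from the usual regression model. Here a program may read real numbers exactly, but it still has at most $2^{wS}$ states.

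**Theorem 4.** *Let the window be round, and let the observations be independent and normal, with fixed means and a common positive variance. Let $0<\epsilon\le1$ and $\kappa=\min(k,\epsilon^{-2})$, and assume $wS\le c\kappa^d$. Suppose that, with probability at least $2/3$, a program reports all the first components $M_1(x)$ to within $\epsilon$ standard deviations. Then*

$$T\ge cN\kappa^{d-1}/(wS)^{1-1/d}.$$

## 4. SOME CONCLUDING REMARKS

We have found the order of the optimal cost of the criterion for $S\ge\sqrt{k\log k}$, and that of the planes for all $S$. For smaller memory the bounds in (2.4) do not meet. Our lower bound allows the program to know the directions $\Delta(x)$ on the hard images in advance, and an improvement may have to account for the work of finding them.

Theorems 1 and 2 concern the worst image. The criterion may be cheaper on a typical noisy image. They also concern one particular detector, and do not exclude a cheaper one with the same statistical accuracy. The cost of the full criterion for round windows, or for $d>2$, is open.

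## A. APPENDIX

### A.1 TWO GENERAL BOUNDS

Every task in Theorems 1–3 has $T\ge cN$. To see this, start from the zero image and set $z_{x+e_1}=2^w$, where $e_i$ is the $i$th unit vector. This changes the correct report at $x$. (The threshold chosen in A.3 is below $2^w$.) On the zero image, a program must therefore read each such observation with probability at least $1/3$.

For these theorems we may consequently assume that $k$ is large, and ignore any range in which the asserted bound is $O(N)$.

The following lemma is the argument of Borodin and Cook (1982). Fix a distribution for the data, and designate certain reports as *useful*. A *$t$-read procedure* makes at most $t$ adaptive reads, with unlimited memory, and then issues reports.

**Lemma 1.** *Suppose that every $t$-read procedure has probability at most $\rho$ of issuing only correct reports, including useful ones at $m$ distinct centers. Suppose that a program with memory $S$ has probability greater than $N2^{wS}\rho$ of being correct and issuing at least $N_0\ge2m$ useful reports. Then $T\ge tN_0/(2m)$.*

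**Proof.** Fix the random bits so that the second probability does not decrease. If $T<tN_0/(2m)$, the computation splits into at most $N_0/m\le N$ stages of at most $t$ reads. In a successful run, some stage issues at least $m$ useful reports. A stage and its initial state define a $t$-read procedure, and there are at most $N2^{wS}$ such pairs. The union bound gives a contradiction. ∎

We use repeatedly that, given the reads of a procedure from independent variables, the unread variables keep their joint distribution.

### A.2 PROOF OF THEOREM 1

Put $q=\lfloor k/20\rfloor$ and $[q]=\{1,\ldots,q\}$. We bound the work done in a stage through three projections, in the spirit of Hong and Kung (1981).

**Lemma 2.** *There are permutations $\pi_1,\ldots,\pi_q$ of $[q]$ with the following property. For every $r\ge1$, if each of $I,J,J'\subset[q]$ is a union of at most $r$ intervals, then*

$$\#\{(i,j)\in I\times J:\pi_i(j)\in J'\}\le6|I||J||J'|/q+8r\log_2q.$$

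**Proof.** Choose the permutations independently and uniformly, and put $\mu=|I||J||J'|/q$. Any $u$ given pairs are all counted with probability at most $(|J'|/q)^u$. Hence the count reaches an integer $u\ge6\mu$ with probability at most $(e\mu/u)^u\le2^{-u}$. For each $r$ there are at most $q^{6r}$ triples of nonempty sets. The total failure probability is at most $\sum_{r\ge1}q^{-2r}<1$. ∎

Place $\lfloor n/(5k)\rfloor^2$ translates of $[-2k,2k]^2$ in the image, at spacing $5k$, and call them *cells*. In the coordinates of a cell, let

$$\mathcal A=[q]^2,\qquad\mathcal A'=\mathcal A+(k,0),\qquad P(x)=(k+x_1,\pi_{x_1}(x_2)).$$

Then $P$ is a bijection from $\mathcal A$ to $\mathcal A'$. The copies of $\mathcal A$ contain $N_1\ge cN$ centers in all. Write $M^u$ for (2.1) computed from an array $u$.

**Lemma 3.** *Let $R\ge1$ be an integer with $30k^7R\le2^w$. There is an integer image $z^0$ such that, for every integer array $\xi$ with $|\xi|\le R$, the image $z=z^0+\xi$ has $|z|\le2^w$ and satisfies, in every cell,*

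$$\delta(x)=\|U(x)\|,\qquad U(x)=M^\xi(P(x))-M^\xi(x)+\eta(x),\qquad x\in\mathcal A.\tag{A.1}$$

*Here $\eta$ does not depend on $\xi$, and $\|\eta(x)\|\le k^3$.*

**Proof.** We first show that any $V:\mathcal A\cup\mathcal A'\to\mathbb R^2$ equals $M^u$ there, for a real array $u$ on the cell with $\|u\|_\infty\le\|V\|_\infty$.

For $y\in\mathcal A'$, put $a=y+(\ell,\pm\ell)$. Let $\chi_y^\pm$ be $1$ at $a$ and $a+(1,\pm1)$, be $-1$ at $a+(1,0)$ and $a+(0,\pm1)$, and vanish elsewhere. By (2.1), $M^{\chi_y^\pm}(y)=(\ell,\pm\ell)$. At any other $x\in\mathcal A'$, both components have modulus at most 1. The first vanishes unless $x_2=y_2$, and the second vanishes unless $x_1=y_1$.

Use the arrays $(\chi_y^++\chi_y^-)/2$ and $(\chi_y^+-\chi_y^-)/2$ as a basis. The map from coefficients to values of $M$ on $\mathcal A'$ is then $\ell$ times the identity plus a matrix with absolute row sums at most $2q\le\ell/2$. So $V$ is attained on $\mathcal A'$ with coefficients at most $2\|V\|_\infty/\ell$, by an array bounded by $8\|V\|_\infty/\ell$. This array vanishes on all windows centered in $\mathcal A$. The mirror construction, with left corners, treats $\mathcal A$ without affecting $\mathcal A'$.

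Take $\Lambda=10k^3R$ and $V(x)=V(P(x))=\Lambda(P(x)-x)$. Form $z^0$ by rounding $u$ to integers and adding $2\Lambda k^4$ at the point $(-k,0)$ of each cell. That point lies in no window centered in $\mathcal A\cup\mathcal A'$. Then $|z|\le3\Lambda k^4\le2^w$.

Since $\sum_W|p_i|\le k^3/4$, we have $\|M(x)-V(x)\|_\infty\le\Lambda/20$ on $\mathcal A\cup\mathcal A'$. It follows that $\Delta(x)=P(x)-x$ on $\mathcal A$. Also $M(P(x))-M(x)=U(x)$, with $\eta$ due to rounding, and $\|U(x)\|<\Lambda$.

The window at $x-\Delta(x)$ contains $(-k,0)$, with first weight $-x_1\ne0$. Without the value added there, all observations are bounded by $2\Lambda k$, and all components of $M$ by $\Lambda k^4/2$. Thus $\|M(x)-M(x-\Delta(x))\|\ge\Lambda k^4$, and the minimum in (2.2) is $\|U(x)\|$. ∎

Take $R=2^{\lfloor w/2\rfloor}$, and let the $\xi_y$ be independent and uniform on $\{1,\ldots,R\}$. Reports in the copies of $\mathcal A$ are useful. Condition on the reads of a $t$-read procedure, where $t\le q^2$.

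In cell $\nu$, let $Q_\nu$ be the points read and $B_\nu$ the centers with useful reports. Suppose $B_\nu$ is nonempty. Let $I,J,J'$ be the sets of values of $x_1$, $x_2$, $\pi_{x_1}(x_2)$ on $B_\nu$. List any one of these sets as $i_1<i_2<\cdots$, and put $i_0=-q$. Attach to $i_a$ the following strip of lattice points:

$$\begin{aligned}
I:&\quad(k+\ell+i_{a-1},\,k+\ell+i_a]\times[q],\\
J:&\quad[q]\times(\ell+i_{a-1},\,\ell+i_a],\\
J':&\quad(k+[q])\times(\ell+i_{a-1},\,\ell+i_a].
\end{aligned}\tag{A.2}$$

If $x\in B_\nu$ has value $i_a$, each point of this strip lies in exactly one of the windows at $x$ and $P(x)$, with a nonzero weight vector. If $x$ has a smaller value, the strip misses both windows.

Call a strip *open* if it contains an unread point. The first strip is open, since it has more than $q^2$ points. The closed strips have total width at most $|Q_\nu|/q$. Let $r_\nu$ be the largest number of open strips in the three families. Start a new interval at $i_a$ when its strip is open, and otherwise extend the current interval to $i_a$. This covers each of $I,J,J'$ by at most $r_\nu$ intervals, of total size at most $r_\nu+|Q_\nu|/q$. By Lemma 2,

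$$|B_\nu|\le6(r_\nu+|Q_\nu|/q)^3/q+8r_\nu\log_2q.\tag{A.3}$$

In a family attaining $r_\nu$, choose for each open strip an unread point $y$ and a center $x\in B_\nu$ with the corresponding value. Fix $\xi$ off the chosen points, and expose those points in increasing order, cell by cell. At each step $\|U(x)\|^2$ is a nonconstant quadratic in $\xi_y$ and involves no later variable. At most two values of $\xi_y$ agree with the report. Since $R/2\ge2^{w/3}$, all reports are correct with conditional probability at most $2^{-w\sum r_\nu/3}$.

Now set

$$r=3(S+1),\quad H=\lceil\max\{r,(qr\log_2q)^{1/3}\}\rceil,\quad t=qH,\quad m=\lfloor56H^3/q\rfloor+1.$$

We show that $T\ge cNk^2/H^2$, which together with $T\ge cN$ gives both lower bounds of the theorem. We may assume $H\le q/5$, so that $t\le q^2$ and $2m\le q^2\le N_1$. If $\sum r_\nu\le r$, summing (A.3) gives

$$\sum|B_\nu|\le6(2H)^3/q+8r\log_2q<m.$$

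Hence Lemma 1 applies with $\rho=2^{-w(S+1)}$ and $N_0=N_1$. It gives $T\ge tN_1/(2m)\ge cNk^2/H^2$. ∎

### A.3 PROOF OF THEOREM 2

Use Lemma 3 with $R=4k^2$ and

$$\xi_y=k^2(\zeta_y-\zeta_{y-e_1}+\zeta'_y-\zeta'_{y-e_2}),$$

where the $\zeta_y,\zeta'_y$ are independent random signs. Let $b=\tau k^{7/2}$, for a small absolute constant $\tau$ chosen below. The useful reports are those saying that $\delta(x)\le b$ at a center in a copy of $\mathcal A$.

By summation by parts, $k^{-2}(U(x)-\eta(x))$ is a linear combination of the signs. It has $O(k)$ coefficients of size $O(k)$, and $O(k^2)$ others of size $O(1)$. Thus $k^{-7/2}U(x)$ has bounded covariance, and its mean and its summands are $O(k^{-1/2})$.

By the Lindeberg theorem, any sequence of these vectors with $k\to\infty$ has a subsequence converging to a centered, possibly degenerate, normal law. Such a law gives positive mass to the open ball of radius $\tau$. So there is $p_0=p_0(\tau)>0$ with $\Pr\{\delta(x)\le b\}\ge2p_0$ for all large $k$ and all $x\in\mathcal A$. Consequently, with probability at least $p_0$, at least $p_0N_1$ of these centers are unflagged.

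Let each read reveal all four signs involved. Condition on what a $t$-read procedure has revealed, and let $Q_\nu$ be the revealed signs in cell $\nu$, so that $\sum|Q_\nu|\le4t$. Define $B_\nu,I,J,J'$ as before. Replace each strip in (A.2) by the $q$ signs on its last line: the $\zeta$'s in its last column for $I$, and the $\zeta'$'s in its last row for $J$ and $J'$.

If $x$ has value $i_a$, these signs enter one component of $U(x)$ with a common coefficient $\pm k^2\ell$. If $x$ has a smaller value, they do not enter $U(x)$.

Call a line open if at least half of its signs are unrevealed, and let $r_\nu$ be the largest number of open lines in the three families. Each of $I,J,J'$ has at most $H_\nu=r_\nu+2|Q_\nu|/q$ elements. Lemma 2, with single points as intervals, gives

$$|B_\nu|\le6H_\nu^3/q+8H_\nu\log_2q.\tag{A.4}$$

Fix all signs outside the open lines of a family attaining $r_\nu$, and expose these lines in order. For $\delta(x)\le b$ to hold, a sum of at least $q/2$ fresh signs must fall in a given interval of length $2b/(k^2\ell)\le5\tau\sqrt k$. Each value of that sum has probability at most $C/\sqrt k$. The event therefore has probability at most $1/2$ when $\tau$ is small and $k$ is large. So all reports are correct with conditional probability at most $2^{-\sum r_\nu}$.

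Take $r=2wS$, $t=qr$, and $m=\lfloor6(9r)^3/q+72r\log_2q\rfloor+1$. If $\sum r_\nu\le r$, then $\sum H_\nu\le9r$, and (A.4) gives $\sum|B_\nu|<m$. Thus we can use $\rho=2^{-r}$, and $N2^{wS}\rho<2p_0/3$ for large $k$. We may assume $r\le ck$, so that $2m\le p_0N_1$. Lemma 1 yields

$$T\ge\frac{cNk}{r^2/k+\log k}.\qquad∎$$

### A.4 A LEMMA ON ROUND WINDOWS

Spectral lower bounds for geometric summation were developed by Chazelle (1998). We need one that holds for every set of centers and survives the deletion of observations. Let $g(u)=u_11_K(u)$ and $g_\kappa=g(\cdot/\kappa)$.

**Lemma 4.** *Given $K$ and $C_0$, there are $c_0>0$ and $\kappa_0$ for which the following holds. Let $\kappa\ge\kappa_0$, and let $B,Q\subset\mathbb Z^d$ have $|B|=m\ge1$ and $|Q|\le c_0\kappa^{d-1}m^{1/d}$. Suppose the matrix $A=(A_{xp})_{x\in B,\,p\notin Q}$ satisfies*

$$\sum_{p\notin Q}\{A_{xp}-g_\kappa(p-x)\}^2\le C_0\kappa^{d-1},\qquad x\in B.\tag{A.5}$$

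*Then $A$ has at least $c_0m$ singular values that are at least $c_0\kappa^{(d-1)/2}$.*

**Proof.** A smooth density on $\partial K$ has Fourier transform $O(|\omega|^{-(d-1)/2})$ (Stein 1993, chap. VIII, thm. 1). Let $\mu$ be surface measure on $\Sigma=\kappa\,\partial K$. The divergence theorem and scaling give

$$|\hat\mu(\omega)|\le C\kappa^{(d-1)/2}|\omega|^{-(d-1)/2},\qquad|\hat g_\kappa(\omega)|\le C\kappa^{(d-1)/2}|\omega|^{-(d+1)/2}.\tag{A.6}$$

Fix a smooth function $\phi$, supported in the unit ball, with integral 1 and vanishing moments of orders $1,\ldots,d$. Then $G=g_\kappa*\phi$ is bounded, and equals $g_\kappa$ at distance more than 1 from $\Sigma$. So $\sum_p(G-g_\kappa)^2(p)\le C\kappa^{d-1}$. For an integer $L$ to be chosen, put

$$DF(p)=\sum_{j=0}^d(-1)^j\binom djF(p+jLe_1),\qquad\Psi=DG.$$

Only constants written $C_L$ depend on $L$, and $\kappa_0$ is taken large after $L$ is fixed. The function $\Psi$ is bounded, and vanishes at distance more than $dL+1$ from $\Sigma$. We need three estimates.

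*Total mass.* Consider the $c\kappa^{d-1}$ lattice lines in direction $e_1$ that pass within a small multiple of $\kappa$ of the origin. At the last $L$ points of $\kappa K$ on each line, $Dg_\kappa=g_\kappa\ge c$. Therefore

$$\sum_p\Psi(p)^2\ge(cL-C)\kappa^{d-1}.\tag{A.7}$$

*Operator norm.* The multiplier of $D$ has modulus at most $\min(2,2\pi L|\omega|)^d$. Hence (A.6) gives $|\hat\Psi|\le C_L\kappa^{(d-1)/2}|\hat\phi|$. By Poisson summation, the operator on $\ell^2(\mathbb Z^d)$ with kernel $\Psi(p-x)$ has norm

$$\sup_\omega\Big|\sum_{j\in\mathbb Z^d}\hat\Psi(\omega+j)\Big|\le C_L\kappa^{(d-1)/2}.\tag{A.8}$$

*Mass removed.* Put $Q'=\bigcup_{j=0}^d(Q-jLe_1)$, $h=m^{1/d}$, and $\theta=|Q|/(\kappa^{d-1}h)$. Let $F$ be the sum of the indicators of the unit balls centered in $B$. Let $F'$ be the corresponding sum for balls of radius $dL+3$ centered in $Q'$. Every unit ball centered on $\Sigma$ has $\mu$-measure at least $c$, so

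$$\sum_{x\in B,\,p\in Q'}\Psi(p-x)^2\le C\int F'\,(F*\mu).$$

We split $\mu$ by frequency, as is usual for the convolution estimates originating with Strichartz (1970). Let $\phi_h=h^{-d}\phi(\cdot/h)$. By convexity a ball of radius $h$ has $\mu$-measure at most $Ch^{d-1}$, so $|\mu*\phi_h|\le C/h$. By (A.6) and the vanishing moments, $\mu-\mu*\phi_h$ has Fourier transform at most $C(\kappa h)^{(d-1)/2}$. Using $L^1$ norms for the first part and Plancherel's identity for the second, we get

$$\begin{aligned}\sum_{x\in B,\,p\in Q'}\Psi(p-x)^2&\le C_L\left\{m|Q|/h+(\kappa h)^{(d-1)/2}\sqrt{m|Q|}\right\}\\&=C_L\,m\kappa^{d-1}(\theta+\sqrt\theta).\end{aligned}\tag{A.9}$$

Now apply $D$ to the rows of $A$, keeping the columns $p\notin Q'$. The result $A'$ is $A$ times an operator of norm at most $2^d$. Let $A''=(\Psi(p-x))_{x\in B,\,p\notin Q'}$. By (A.5), the Frobenius norm satisfies $\|A'-A''\|_F^2\le C_1m\kappa^{d-1}$, with $C_1$ independent of $L$.

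Let $s_i$ and $t_i$ be the ordered singular values of $A'$ and $A''$, divided by $\kappa^{(d-1)/2}$. The Euclidean distance between two vectors of ordered singular values is at most the Frobenius distance between the matrices (Mirsky 1960). So $\sum(s_i-t_i)^2\le C_1m$.

Choose $L$ large and then $c_0$ small. By (A.7) and (A.9), $\sum t_i^2\ge(2C_1+3)m$. By (A.8), $t_i\le C_L$. If $r$ of the $s_i$ are at least 1, then

$$(2C_1+3)m\le rC_L^2+\sum_{s_i<1}\{2s_i^2+2(s_i-t_i)^2\}\le rC_L^2+(2C_1+2)m.$$

Thus $r\ge m/C_L^2$, and $A$ has $r$ singular values that are at least $2^{-d}\kappa^{(d-1)/2}$. ∎

### A.5 PROOF OF THEOREM 3

Let the observations be independent and uniform on $\{1,\ldots,2^w\}$, and let every report be useful. Put $r=S+1$. If the reported linear forms have rank at least $r$ in the unread observations, they are all correct with conditional probability at most $\rho=2^{-wr}$. This is small enough for Lemma 1.

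For (a), assume $S\le k$, and take $m=4r^2$ and $t=rk$. Among any $m$ centers, $2r$ have distinct first coordinates or $2r$ have distinct second coordinates. By symmetry suppose the former. The right sides of their windows are disjoint, so at least $r$ of them contain an unread point. These points give a triangular submatrix for $M_1$ with diagonal entries $\ell$. Lemma 1 gives $T\ge cNk/S$.

For (b), assume $S\le ck^d$, and take $m=\lceil r/c_0\rceil$ and $t=\lfloor c_0k^{d-1}m^{1/d}\rfloor$. The coefficient of $z_p$ in $M_1(x)/k$ is $g_k(p-x)$, so Lemma 4 gives rank at least $r$. Lemma 1 gives $T\ge cNk^{d-1}/S^{1-1/d}$. ∎

### A.6 PROOF OF THEOREM 4

Take the variance to be 1, and extend the data beyond the grid by independent normal variables that are never read. Put $\lambda=\lceil C_2\epsilon^2k\rceil$ for a large constant $C_2$, and let $\kappa'=k/\lambda\ge\kappa/(C_2+1)$. Reports at centers in $\lambda\mathbb Z^d$ are useful.

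Condition on a $t$-read procedure that reports at the centers $\lambda x$, $x\in B$, where $|B|=m$. Partition the lattice into the bins $\lambda p+\{0,\ldots,\lambda-1\}^d$. Let $Q$ index the bins that are more than half read, so that $|Q|\le2t/\lambda^d$.

For $p\notin Q$, let $A_{xp}$ be the average of $g_k(y-\lambda x)$ over the unread points $y$ of bin $p$. It differs from $g_{\kappa'}(p-x)$ by at most 1 in $O(\kappa'^{\,d-1})$ boundary bins, by at most $1/\kappa'$ in $O(\kappa'^{\,d})$ interior bins, and not at all elsewhere. So (A.5) holds at scale $\kappa'$, with $C_0$ depending only on $K$. Take

$$m=\lceil2wS/c_0\rceil,\qquad t=\lfloor c_0\lambda^d\kappa'^{\,d-1}m^{1/d}/2\rfloor.$$

By the Cauchy–Schwarz inequality in each bin, the conditional covariance of the normal vector $(M_1(\lambda x)/k)_{x\in B}$ dominates $\lambda^dAA^{\mathsf T}/2$. By Lemma 4 it has $r=\lceil c_0m\rceil$ eigenvalues that are at least $c\lambda k^{d-1}$.

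If all reports have the stated accuracy, this vector lies in a given ball of radius $C\epsilon k^{d/2}\sqrt m$. Project onto the $r$ eigenvectors, and multiply the volume of the projected ball by the largest value of the density. The probability is at most

$$\left(C\epsilon\sqrt{k/\lambda}\right)^r\le2^{-r}\le2^{-2wS},$$

provided $C_2$ is large.

Finally, when the constant in $wS\le c\kappa^d$ is small, we have $\kappa'\ge\kappa_0$ and $t\ge1$, and the number of useful reports satisfies $N_0\ge cN/\lambda^d\ge2m$. Lemma 1 gives $T\ge cN\kappa'^{\,d-1}m^{1/d-1}$, which proves the theorem. ∎
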